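# Folded concave penalized sparse linear regression: a short proof of the error bounds and oracle recovery for local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Yao, Li and Ye showed that a solution of SCAD- or MCP-penalized least squares satisfying a coordinatewise second-order condition has statistical error controlled by its suboptimality, and that it equals the oracle solution when the signal is strong. This paper gives a short, self-contained proof of both statements, with the original hypotheses, constants and probability bound. The proof has three features. (i) One completed square yields sparsity and a model error bound together. (ii) One inner product with the gradient yields the remaining bounds. (iii) Probability enters once, through the area of a spherical cap, so no concentration theorem is needed. The last step also closes a gap in the original treatment of the noise.

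**Keywords** Sparse recovery; Folded concave penalty; Local solutions; Oracle property

## 1 Introduction

Consider the model $b=Ax^{true}+W$, with a fixed design $A\in\mathbb R^{n\times p}$, $p\ge2$, and a random error $W\in\mathbb R^n$. Let $S$ be the support of $x^{true}$, and let $s=|S|$. An estimate $x$ is judged by its *model error* $n^{-1}\|A(x-x^{true})\|^2$, by its $\ell_1$ and $\ell_2$ losses, and by whether it equals the *oracle solution* $x^{oracle}$, the least squares fit among vectors supported in $S$.

The estimates studied here are local solutions of

$$\min_{x\in\mathbb R^p}\ f(x):=\frac1{2n}\|Ax-b\|^2+\sum_{i=1}^pP_\lambda(|x_i|),\tag{1}$$

where $\lambda>0$ and $P_\lambda$ is the SCAD [3] or the MCP [12]. These penalties are determined by $P_\lambda(0)=0$ and, for $u\ge0$,

$$P'_{\lambda,SCAD}(u)=\min\Big\{\lambda,\frac{(a\lambda-u)_+}{a-1}\Big\}\quad(a>1),\qquad P'_{\lambda,MCP}(u)=\frac{(a\lambda-u)_+}{a}\quad(a>0).$$

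Each takes its maximum value $\bar P:=P_\lambda(a\lambda)$ on all of $[a\lambda,\infty)$.

Since (1) is non-convex, a statistical guarantee has to specify which solutions it covers. Under regularity conditions on the design, [13] treats global and sparse local solutions, [4] treats the output of local linear approximation, and [9] treats stationary points. Liu, Yao, Li and Ye [6] cover every solution in a sub-level set of $f$ that satisfies their *significant subspace second-order necessary condition* (S³ONC). Their main result is [6, Theorem 3], with the companion oracle statement [6, Theorem 4]. The later work [7] handles general losses, but gives excess risk bounds with slower rates.

The only proof of these two theorems that I know of is the original one. After showing that non-zero coordinates are large, it uses six lemmas [6, Lemmas 2–5, 7, 8]. It bounds sparsity by one probabilistic argument and the model error by a second, which passes through an auxiliary weighted Lasso problem. Both arguments rely on the quadratic form inequality of Hsu, Kakade and Zhang [5]. The proof below merges the two arguments and needs neither the auxiliary problem nor that inequality.

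Several ingredients are inherited. Lemma 1 is essentially [6, Corollaries 3 and 4], whose idea goes back to [2]. Comparing objective values and taking a union bound over supports is standard for $\ell_0$ estimators [10, 11]. Its use for S³ONC solutions, and the counting of missed and spurious coordinates, come from [6]. Averaging over a random direction is also a known device: [5] and [8] average moment generating functions, and [1, Lemma 1] combines moments with cap probabilities. Here it is applied directly to tail probabilities, with a cap radius that produces exactly the constants of [6].

Section 2 records what the S³ONC implies. Section 3 states the theorems, Section 4 proves them, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts non-zero entries, $a_{\cdot i}$ is the $i$-th column of $A$, and $x_J=(x_i:i\in J)$.

## 2 Optimality Conditions and the Size of Non-zero Entries

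### 2.1 Necessary conditions

Given $x^*$, write $g:=n^{-1}A^\top(Ax^*-b)$. The following definitions are those of [6].

**First-order necessary condition (FONC).** For every $i$, $-g_i\in P'_\lambda(|x_i^*|)\,\partial|x_i^*|$, where $\partial|\cdot|$ is the subdifferential of the absolute value.

**S³ONC.** The FONC holds, and $\partial^2f(x^*)/\partial x_i^2\ge0$ whenever $x_i^*\ne0$ and this derivative exists.

**Condition B** (for an initial solution $x^0$). For every $i$:

- (SCAD) $\|a_{\cdot i}\|^2<n/(a-1)$ and $2\|a_{\cdot i}\|^2f(x^0)<n\lambda^2$;
- (MCP) $\|a_{\cdot i}\|^2<n/a$.

### 2.2 Non-zero entries at local solutions

**Lemma 1.** *Suppose that $x^*$ satisfies the S³ONC, Condition B holds, and $f(x^*)\le f(x^0)$. Then $\|g\|_\infty\le\lambda$, and*

$$x_i^*\ne0\quad\Longrightarrow\quad|x_i^*|\ge a\lambda\ \text{ and }\ g_i=0.$$

*Proof.* The FONC gives $|g_i|\le\lambda$, with $|g_i|=P'_\lambda(|x_i^*|)$ if $x_i^*\ne0$. It therefore suffices to exclude $0<|x_i^*|<a\lambda$.

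For MCP, such a coordinate has $\partial^2f/\partial x_i^2=\|a_{\cdot i}\|^2/n-1/a<0$, contrary to the S³ONC. For SCAD, the same computation with $a-1$ in place of $a$ excludes $\lambda<|x_i^*|<a\lambda$. In the remaining SCAD range $0<|x_i^*|\le\lambda$, Cauchy–Schwarz gives the contradiction $\lambda^2=g_i^2\le2\|a_{\cdot i}\|^2f(x^*)/n<\lambda^2$. ∎

## 3 Statistical Accuracy of Local Solutions

### 3.1 Setting and assumptions

The labels follow [6], whose Assumption A.2 is not a hypothesis of either theorem. Only the part of A.3 that is needed is stated.

**A.1** For some $\sigma>0$, every unit vector $v$ and every $u>0$, $\ \mathrm{Prob}[|\langle W,v\rangle|\ge u]\le2e^{-u^2/(2\sigma^2)}$.

**A.3** There are an integer $\tilde p^*$ with $2s\le\tilde p^*\le p$ and a number $r=r_{\tilde p^*}>0$ such that $n^{-1}\|Av\|^2\ge r\|v\|^2$ whenever $\|v\|_0\le\tilde p^*$.

For $\Gamma\ge0$, call $x^*$ *$\Gamma$-admissible* if it satisfies the S³ONC and

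$$f(x^*)\le\min\{f(x^0),\,f(x^{true})+\Gamma\}$$

for some $x^0$ with which Condition B holds. For $t>0$ and an integer $0\le m\le p$, put

$$\tau:=\frac{\sigma^2}{n}(1+2\sqrt t+2t),\qquad \mathbf P^*(t,m):=1-\sum_{k=m}^p(pe^{-t})^k.$$

Summing the geometric series gives formula (11) of [6]. Finally, write

$$\delta:=x^*-x^{true},\qquad M:=\{i\in S:x_i^*=0\},$$

so that $|M|=s-\|x_S^*\|_0$ is the number of missed coordinates.

### 3.2 Major results

**Theorem 1** ([6, Theorem 3]). *Assume A.1. Let $t>0$, $\Gamma\ge0$ and $\bar P>\tau/2$, and set*

$$\tilde p:=\Big\lfloor\frac{2s\bar P+\Gamma}{\bar P-\tau/2}\Big\rfloor.$$

1. *Let $m$ be an integer with $\min\{\tilde p,p\}\le m\le p$. With probability at least $\mathbf P^*(t,m)$, every $\Gamma$-admissible $x^*$ satisfies*

$$\frac1n\|A\delta\|^2\le4m\tau+8\min\{\lambda s\|x^{true}\|_\infty,\ \bar Ps+\Gamma\}.\tag{2}$$

2. *Assume also A.3 and $\tilde p\le\tilde p^*$. Put $m=\tilde p^*$ and*

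$$T_j:=8m\tau+8\min\{\lambda^2j/r,\ \bar Ps+\Gamma\}.$$

*With probability at least $\mathbf P^*(t,m)$, every $\Gamma$-admissible $x^*$ satisfies*

$$\frac1n\|A\delta\|^2\le T_{|M|},\qquad\|\delta\|^2\le\frac{T_{|M|}}r,\qquad\|\delta\|_1\le\sqrt{\frac{mT_{|M|}}r},\qquad\|\delta\|_0\le m,\tag{3}$$

*and*

$$|M|\le\#\big\{i\in S:|x_i^{true}|\le\sqrt{T_s/r}\big\}.\tag{4}$$

**Theorem 2** ([6, Theorem 4]). *Assume A.1 and A.3. Let $t>0$, $\Gamma\ge0$ and $m=\tilde p^*$, and define $T_s$ as above. Suppose that*

$$a\lambda>\sqrt{\frac{8m\tau}r},\qquad\bar P>\frac\tau2+\frac{s\tau+\Gamma}{m-2s+1},\qquad\min_{i\in S}|x_i^{true}|>\sqrt{\frac{T_s}r}.\tag{5}$$

*Then, with probability at least $\mathbf P^*(t,m)$, every $\Gamma$-admissible $x^*$ equals $x^{oracle}$.*

**Remark 1.** In [6], admissibility is phrased as the occurrence of two events for a given $x^*$. Here the conclusions hold for all admissible solutions at once, on an event that depends only on $W,A,\sigma,t$ and $m$. In particular, $x^0$ and $x^*$ may depend on the data in any way.

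## 4 Technical Proofs

Both theorems hold deterministically on the event

$$\mathcal E_m:=\Big\{W^\top Av\le\sqrt{nk\tau}\,\|Av\|\ \text{ for all integers } m\le k\le p\text{ and all }v\text{ with }\|v\|_0\le k\Big\}.$$

Section 4.1 proves this. Lemma 2 in Section 4.2 shows that $\mathrm{Prob}[\mathcal E_m]\ge\mathbf P^*(t,m)$.

### 4.1 Proofs of the major results

#### 4.1.1 Proof of Theorem 1

Let $x^*$ be $\Gamma$-admissible. Put $d:=\|A\delta\|/\sqrt n$ and $k:=\max\{m,\|\delta\|_0\}$. On $\mathcal E_m$,

$$z:=n^{-1}W^\top A\delta\le\sqrt{k\tau}\,d.$$

*The objective value.* By Lemma 1, the penalty at $x^*$ equals $\bar P\|x^*\|_0$. The penalty at $x^{true}$ is at most $\bar Ps$. Since $Ax^*-b=A\delta-W$, the inequality $f(x^*)\le f(x^{true})+\Gamma$ gives $d^2/2-z+\bar P\|x^*\|_0\le\bar Ps+\Gamma$. Completing the square,

$$\big(d-\sqrt{k\tau}\big)^2+2\bar P\|x^*\|_0\le k\tau+2(\bar Ps+\Gamma).\tag{6}$$

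The second term on the left controls sparsity. If $k>m$, then $k=\|\delta\|_0\le\|x^*\|_0+s$, so (6) gives $k(\bar P-\tau/2)\le2s\bar P+\Gamma$. This forces $k\le\min\{\tilde p,p\}\le m$, a contradiction. Hence $k=m$, that is, $\|\delta\|_0\le m$.

The first term on the left of (6) now controls the model error:

$$d^2\le2m\tau+2\big(d-\sqrt{m\tau}\big)^2\le4m\tau+4(\bar Ps+\Gamma).\tag{7}$$

*The gradient.* By definition of $g$, we have $g^\top\delta=d^2-z$. Only indices in $M$ contribute to $g^\top\delta$, because $g_i=0$ when $x_i^*\ne0$, and $\delta_i=0$ when $x_i^*=0$ and $i\notin S$. As $\|g\|_\infty\le\lambda$,

$$d^2\le\sqrt{m\tau}\,d+\lambda\|\delta_M\|_1.\tag{8}$$

Using $\sqrt{m\tau}\,d\le(m\tau+d^2)/2$ and $\delta_M=-x^{true}_M$, we get $d^2\le m\tau+2\lambda s\|x^{true}\|_\infty$. Together with (7), this proves Part 1.

In Part 2, A.3 applies to $\delta$, so $\|\delta_M\|_1\le\sqrt{|M|}\,\|\delta\|\le\sqrt{|M|/r}\,d$. Thus (8) gives

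$$\sqrt r\,\|\delta\|\le d\le\sqrt{m\tau}+\lambda\sqrt{|M|/r}.\tag{9}$$

Hence $d^2\le2m\tau+2\lambda^2|M|/r$, and with (7) we obtain $r\|\delta\|^2\le d^2\le T_{|M|}$. Since $\|\delta\|_1\le\sqrt m\,\|\delta\|$, all of (3) follows. Each $i\in M$ has $|x_i^{true}|=|\delta_i|\le\|\delta\|\le\sqrt{T_s/r}$, which gives (4). ∎

#### 4.1.2 Proof of Theorem 2

The middle condition in (5) rearranges to $(m+1)(\bar P-\tau/2)>2s\bar P+\Gamma$. So $\bar P>\tau/2$ and $\tilde p\le m$, and the preceding proof applies on $\mathcal E_m$.

By (4) and the last condition in (5), $M$ is empty. Then (9) and the first condition give $\|\delta\|\le\sqrt{m\tau/r}<a\lambda$. A non-zero coordinate outside $S$ would have $|\delta_i|=|x_i^*|\ge a\lambda$ by Lemma 1, so the support of $x^*$ is exactly $S$.

Lemma 1 now gives $g_S=0$. These are the normal equations for least squares on $S$, and their solution is unique by A.3. Hence $x^*=x^{oracle}$. ∎

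**Remark 2.** The proofs give slightly more than was stated. Every factor 8 in the two theorems can be replaced by 4. Also, the last condition in (5) can be replaced by

$$\min_{i\in S}|x_i^{true}|>\sqrt{m\tau/r}+\lambda/r,$$

which has no factor $\sqrt s$ multiplying $\lambda$. Indeed, if $M$ were non-empty, this condition and $\|\delta\|\ge\sqrt{|M|}\min_{i\in S}|x_i^{true}|$ would contradict (9).

### 4.2 An auxiliary result

**Lemma 2.** *Under A.1, $\mathrm{Prob}[\mathcal E_m]\ge\mathbf P^*(t,m)$.*

*Proof.* We may assume $\mathbf P^*(t,m)>0$, which forces $m\ge1$ and $t>\ln p\ge\ln2$. Then $y:=1+2\sqrt t+2t>4$, so $\rho:=y^{-1/2}<1/2$.

Fix $k\ge m$ columns of $A$. Let $L$ be their span and $W_L$ the orthogonal projection of $W$ onto $L$. We claim that

$$q:=\mathrm{Prob}\big[\|W_L\|>\sigma\sqrt{ky}\,\big]\le ke^{-kt}.\tag{10}$$

This is trivial if $L=\{0\}$. Otherwise let $j=\dim L\le k$, and let $U$ be uniform on the unit sphere of $L$, independent of $W$. Write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$.

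For a fixed non-zero $w\in L$, the condition $|\langle w,U\rangle|\ge\sqrt{1-\rho^2}\,\|w\|$ describes two opposite caps. Each projects orthogonally onto a $(j-1)$-dimensional ball of radius $\rho$, so it has area at least $\omega_{j-1}\rho^{j-1}$. The sphere has area $j\omega_j\le2j\omega_{j-1}$, because the unit ball lies in a cylinder of radius 1 and height 2. The two caps therefore have total probability at least

$$\rho^{j-1}/j\ \ge\ 2\rho^k/k.$$

(For $j=1$ they make up the whole two-point sphere.)

Take $w=W_L$, and note that $\langle W_L,U\rangle=\langle W,U\rangle$ and $(1-\rho^2)y=y-1$. Then

$$\frac{2\rho^k}{k}\,q\ \le\ \mathrm{Prob}\big[|\langle W,U\rangle|\ge\sigma\sqrt{k(y-1)}\,\big]\ \le\ 2e^{-k(t+\sqrt t)}.$$

The first inequality follows by conditioning on $W$, and the second by conditioning on $U$ and applying A.1. The exponential series gives $y\le e^{2\sqrt t}$, that is, $\rho^k\ge e^{-k\sqrt t}$. This proves (10).

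Since $k\binom pk\le p^k$, a union bound shows that, with probability at least $\mathbf P^*(t,m)$, every set of $k\ge m$ columns has $\|W_L\|\le\sigma\sqrt{ky}=\sqrt{nk\tau}$. If $\|v\|_0\le k$, then $Av$ lies in the span $L$ of some $k$ columns, and $W^\top Av\le\|W_L\|\,\|Av\|$. So $\mathcal E_m$ holds. ∎

**Remark 3.** Lemma 2 also repairs a step in [6]. Lemma 8 there is deduced from [5], whose hypothesis is $\mathbb Ee^{\langle v,W\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The newer proof in [8] has the same hypothesis. Assumption A.1 does not imply it with the same $\sigma$.

For example, let $W=\pm\sigma\sqrt{2\ln2}\,e_1$ with a fair random sign. Then A.1 holds, since its right side is at least 1 for $u\le\sigma\sqrt{2\ln2}$ and its left side vanishes for larger $u$. Yet $W_1^2>1.38\sigma^2$ always, whereas the inequality of [5] at $t=0.01$ would give $W_1^2\le1.22\sigma^2$ with positive probability. Lemma 2 shows that the two theorems nevertheless hold under A.1 exactly as it is stated.

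## 5 Conclusion

Under Condition B, an S³ONC solution that is no worse than the initial solution pays a fixed penalty for each non-zero coordinate, and its loss gradient vanishes on its support. The first fact gives (6) and the second gives (8). These two inequalities and one elementary noise estimate prove Theorems 3 and 4 of [6] in full, for both SCAD and MCP.

## References

1. Bahmani S. Variational tail bounds for norms of random vectors and matrices. arXiv:2503.17300.
2. Chen X, Xu F, Ye Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J Sci Comput. 2010; 32(5):2832–2852.
3. Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. J Amer Statist Assoc. 2001; 96:1348–1360.
4. Fan J, Xue L, Zou H. Strong oracle optimality of folded concave penalized estimation. Ann Stat. 2014; 42(3):819–849.
5. Hsu D, Kakade SM, Zhang T. A tail inequality for quadratic forms of subgaussian random vectors. Electron Commun Probab. 2012; 17(52):1–6.
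6. Liu H, Yao T, Li R, Ye Y. Folded concave penalized sparse linear regression: sparsity, statistical performance, and algorithmic theory for local solutions. Math Program. 2017; 166(1–2):207–240.
7. Liu H, Ye Y, Lee HY. High-dimensional learning under approximate sparsity with applications to nonsmooth estimation and regularized neural networks. arXiv:1903.00616.
8. Liu Z, Power S, Chen Y. A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.
9. Loh P-L, Wainwright MJ. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J Mach Learn Res. 2015; 16:559–616.
10. Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans Inform Theory. 2011; 57(10):6976–6994.
11. Rigollet P, Hütter J-C. High-dimensional statistics. arXiv:2310.19244.
12. Zhang C-H. Nearly unbiased variable selection under minimax concave penalty. Ann Stat. 2010; 38(2):894–942.
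13. Zhang C-H, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist Sci. 2012; 27(4):576–593.
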